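# Corruption Immunity of Balanced Error and AUC via One Signed Measure

Claude

*Autonomous unpublished manuscript*

**Abstract**

Menon, van Rooyen, Ong and Williamson (2015) proved that balanced error (BER) and AUC are *immune* to mutual contamination of the two classes: their corrupted values are affine in their clean values, and their clean regrets are bounded by a surrogate regret on corrupted data. We give a short, self-contained proof of the whole theorem. Both measures are linear in the difference of the class-conditional distributions, which corruption merely rescales, and one scalar inequality then gives both regret bounds. No optimal classifier or optimal ranking has to be identified. The argument also improves the AUC bound by a factor of $\sqrt3$, after which both constants are best possible.

## 1. Immunity to corrupted labels

A learner whose positive sample contains some negatives, and whose negative sample contains some positives, can choose to ignore the problem. The main theorem of Menon et al. (2015, §3) justifies this choice for BER and AUC. It comprises two identities between clean and corrupted performance, and two regret bounds for class-probability estimation.

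Later work gave direct proofs of the identities. To our knowledge, the shortest route to the full theorem still passes through separate regret analyses of cost-sensitive classification and bipartite ranking, and through Savage's representation of proper losses. How much of this is needed?

We replace it with two observations. First, when instances are drawn from the *corrupted* marginal, the *clean* BER and AUC have the same form, one on points and the other on pairs (§3.1). Second, in this form a plug-in rule can be compared directly with any competitor (§3.2). The complete proof consists of Appendices A and B.1, and invokes no earlier result on classification, ranking or proper losses.

The remaining sections are not needed for that proof. We find the optimal constants in §4. In §5 we recover the other two conclusions of Menon et al. (2015), on corrected thresholds and noise rates.

## 2. Background and statement of the theorem

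A distribution $D$ on $\mathcal X\times\{\pm1\}$ has class-conditionals $P,Q$, base rate $\pi\in(0,1)$, marginal $M=\pi P+(1-\pi)Q$, and class-probability function $\eta(x)=\mathbb P(\mathsf Y=1\mid \mathsf X=x)$. All functions are measurable, and $\operatorname{sgn}0=0$.

### 2.1. Performance measures and losses

For a classifier $f\colon\mathcal X\to\{\pm1\}$ and a scorer $s\colon\mathcal X\to\mathbb R$, let

$$
\mathrm{BER}^D(f)=\frac{P(f=-1)+Q(f=1)}2,\qquad
\mathrm{AUC}^D(s)=\frac12+\frac12\,\omega_s(P,Q),
$$

where, for finite signed measures $A,B$,

$$
\omega_s(A,B)=\iint \operatorname{sgn}\big(s(x)-s(x')\big)\,dA(x)\,dB(x').
$$

This is the usual AUC, with ties counting one half. The *regret* in either measure is the gap to the best value over all classifiers or scorers. The classifier $\operatorname{thresh}(s,t)$ equals $1$ where $s>t$ and $-1$ where $s<t$. It may take either value where $s=t$.

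For a loss $\ell\colon\{\pm1\}\times\mathbb R\to\mathbb R_+$ and $a\in[0,1]$, write

$$
L(a,v)=a\,\ell(1,v)+(1-a)\,\ell(-1,v),\qquad \underline L(a)=\inf_v L(a,v).
$$

The excess of the $\ell$-risk of $s$ over the Bayes risk is $\operatorname{regret}^D_\ell(s)=\mathbb E_M[L(\eta,s)-\underline L(\eta)]$.

Let $\psi\colon[0,1]\to[-\infty,\infty]$ be strictly increasing. The loss is *strongly proper composite*, with link $\psi$ and modulus $\lambda>0$, if $L(b,\psi(b))=\underline L(b)$ whenever $\psi(b)$ is finite, and $\underline L$ is $\lambda$-strongly concave. As in Menon et al. (2015), scorers used with $\ell$ take values in the range of $\psi$, so that they define probability estimates $\hat\eta=\psi^{-1}\circ s$.

### 2.2. Mutual contamination

Bars denote corrupted quantities. In the model of Scott et al. (2013), $\bar D$ has an arbitrary base rate $\bar\pi\in(0,1)$ and class-conditionals

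$$
\bar P=(1-\alpha)P+\alpha Q,\qquad \bar Q=\beta P+(1-\beta)Q,
$$

where $\alpha,\beta\ge0$ and $\alpha+\beta<1$. We abbreviate

$$
\kappa=1-\alpha-\beta,\qquad c=\kappa\,\bar\pi(1-\bar\pi).
$$

From now on, $\mathsf X,\mathsf X'$ are independent draws from the corrupted marginal $\bar M$. We write $\mathbb E[g]=\mathbb E[g(\mathsf X)]$ and $\Delta g=g(\mathsf X)-g(\mathsf X')$.

### 2.3. The immunity theorem

The following collects Propositions 1 and 2 and Corollaries 3 and 4 of Menon et al. (2015), with their hypotheses and constants.

**Theorem 1.** *Let $\bar D$ be any mutual contamination of any $D$.*

*(a) For every classifier $f$ and scorer $s$,*

$$
\mathrm{BER}^{\bar D}(f)=\kappa\,\mathrm{BER}^D(f)+\frac{\alpha+\beta}2,\qquad
\mathrm{AUC}^{\bar D}(s)=\kappa\,\mathrm{AUC}^D(s)+\frac{\alpha+\beta}2 .
$$

*In particular, the clean and corrupted optimisers agree over any function class.*

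*(b) Let $\ell$ be strongly proper composite with link $\psi$ and modulus $\lambda$. For a scorer $s$, put $f=\operatorname{thresh}(s,\psi(\bar\pi))$ and $\varepsilon=\sqrt{(2/\lambda)\operatorname{regret}_\ell^{\bar D}(s)}$. Then*

$$
\operatorname{regret}^D_{\mathrm{BER}}(f)\le\frac{\varepsilon}{2c},\qquad
\operatorname{regret}^D_{\mathrm{AUC}}(s)\le\frac{\varepsilon}{c}.
$$

## 3. BER and AUC are linear in one signed measure

### 3.1. Corruption only rescales $P-Q$

The form $\omega_s$ behaves like a determinant: adding a multiple of one argument to the other leaves it unchanged. This lets us express the AUC, like the BER, through $P-Q$.

**Proposition 2.** *For any $D$, and any mixture $R$ of $P$ and $Q$,*

$$
\mathrm{BER}^D(f)-\frac12=-\frac14\int f\,d(P-Q),\qquad
\mathrm{AUC}^D(s)-\frac12=\frac12\,\omega_s(P-Q,R).
$$

The choice $R=\bar M$ is available to both $D$ and $\bar D$. Theorem 1(a) therefore reduces to

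$$
\bar P-\bar Q=\kappa\,(P-Q). \tag{1}
$$

The same choice prepares part (b), since Bayes' rule gives the density of $\bar P-\bar Q$ with respect to $\bar M$.

**Corollary 3.** *For any $D$ and $\bar D$, we have $d(P-Q)=c^{-1}(\bar\eta-\bar\pi)\,d\bar M$, and*

$$
\begin{aligned}
\mathrm{BER}^D(f)&=\frac12-\frac1{4c}\,\mathbb E\big[(\bar\eta-\bar\pi)\,f\big],\\
\mathrm{AUC}^D(s)&=\frac12+\frac1{4c}\,\mathbb E\big[\Delta\bar\eta\,\operatorname{sgn}\Delta s\big].
\end{aligned}\tag{2}
$$

### 3.2. One inequality gives both regret bounds

Each line of Equation 2 asks the learner to guess the sign of a number $a$, and pays $a$ times the guess. A plug-in rule answers with the sign of an estimate $b$. No other answer can gain more than $2|a-b|$ over it (Lemma 6).

With $e=\bar\eta-\hat\eta$, the error $a-b$ is $e$ for the BER and $\Delta e$ for the AUC. Hence

$$
\operatorname{regret}^D_{\mathrm{BER}}(f)\le\frac{\mathbb E|e|}{2c},\qquad
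\operatorname{regret}^D_{\mathrm{AUC}}(s)\le\frac{\mathbb E|\Delta e|}{2c}. \tag{3}
$$

Strong concavity gives $\mathbb E[e^2]\le\varepsilon^2$ (Lemma 7), and Theorem 1(b) follows.

**Relation to existing work.** Table 1 compares this proof with the shortest one we can assemble from the literature. The BER identity was already a one-line calculation (see also Blum & Mitchell, 1998; van Rooyen et al., 2015; Scott & Zhang, 2020), and we do not claim to shorten it. The main saving is that the representation which proves (a) also does the work of the two regret analyses in (b).

| Step | Earlier route | Here |
|---|---|---|
| AUC identity | Expand over four class pairs (Charoenphakdee et al., 2019), or integrate the ROC curve (Jain et al., 2017) | Proposition 2 and Equation 1, as for BER |
| BER regret | Pass to corrupted regret, rewrite it as a cost-sensitive regret, apply a plug-in bound (Menon et al., 2013; 2015) | Lemma 6 |
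| AUC regret | Pass to corrupted regret, find the optimal ranking, derive a regret formula with a term for ties, deduce a plug-in bound (Clémençon et al., 2008; Clémençon & Robbiano, 2011; Agarwal, 2014) | Lemma 6 again |
| Surrogate regret | Represent the loss by superderivatives (Savage, 1971; Agarwal, 2014) | Definition of strong concavity (Lemma 7) |

*Table 1. Ingredients in proofs of Theorem 1.*

The individual devices have precedents. The AUC formula in Proposition 2 amounts to averaging the BER over thresholds drawn from $R$. Versions appear in Flach et al. (2011), in Menon et al. (2015, Proposition 20) for $R=P,Q$, and in Baranovski (2026, Theorem 1) for $R=M$. Antisymmetry also drives the proof of Charoenphakdee et al. (2019), and symmetrising over pairs is standard in ranking (Clémençon et al., 2008).

For class-conditional noise, where $\bar M=M$, Menon et al. (2016) explain AUC immunity by the proportionality of $\Delta\bar\eta$ and $\Delta\eta$. That proportionality can fail under general contamination, and the freedom to choose $R$ takes its place.

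Lemma 6 is the classical plug-in inequality (Devroye et al., 1996, Theorem 2.2), stated so as to allow ties and arbitrary competitors. Lemma 7 is due to Agarwal (2014). Our proof of it adapts the midpoint argument used there for strict properness.

## 4. The AUC bound improves by a factor of $\sqrt3$

The quantity $\mathbb E|\Delta e|$ in Equation 3 is the Gini mean difference of the estimation error. Bounding it optimally gives a stronger result.

**Proposition 4.** *In the setting of Theorem 1(b),*

$$
\operatorname{regret}^D_{\mathrm{AUC}}(s)\le\frac{\varepsilon}{\sqrt3\,c}.
$$

*For each fixed $\alpha,\beta,\pi,\bar\pi,\lambda$, the constants $1/(2c)$ for BER and $1/(\sqrt3c)$ for AUC are the smallest that hold for all $P,Q,\ell,s$.*

**Relation to existing work.** The bound on the mean difference is classical (Plackett, 1947; Glasser, 1962), and we include its standard proof. For $\alpha=\beta=0$, Proposition 4 sharpens Agarwal (2014, Theorem 13). We have not seen this sharpening stated elsewhere.

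## 5. The same density gives thresholds and noise rates

Put $\rho=\beta+\kappa\bar\pi\in(0,1)$, so that $\bar M=Q+\rho(P-Q)$. By Corollary 3, the densities of $P$ and $Q$ with respect to $\bar M$ are affine in $\bar\eta$. To state the consequences, define for $t\in[0,1]$

$$
w_t=\rho\,t(1-\pi)+(1-\rho)(1-t)\pi>0,\qquad T(t)=\bar\pi+c\,\frac{t-\pi}{w_t}.
$$

**Proposition 5.** *For any $D$ and $\bar D$, the following hold.*

*(a) $T$ is strictly increasing, and $T\circ\eta$ is a version of $\bar\eta$. For this version, $\eta>t$ exactly when $\bar\eta>T(t)$.*

*(b) With $\ell,s,\varepsilon$ as in Theorem 1(b), the classifier $\operatorname{thresh}(s,\psi(T(1/2)))$ has misclassification regret at most $2w_{1/2}\,\varepsilon/c$ on $D$.*

*(c) Suppose $\inf\eta=0$ and $\sup\eta=1$. Let $\eta_{\min},\eta_{\max}$ be the infimum and supremum of $\bar\eta=T\circ\eta$. Then*

$$
\alpha=\frac{\eta_{\min}(\eta_{\max}-\bar\pi)}{\bar\pi(\eta_{\max}-\eta_{\min})},\qquad
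\beta=\frac{(1-\eta_{\max})(\bar\pi-\eta_{\min})}{(1-\bar\pi)(\eta_{\max}-\eta_{\min})}.
$$

**Relation to existing work.** These are Propositions 5, 7 and 10 and Corollary 6 of Menon et al. (2015), with their function $T$ rearranged. Part (a) has a likelihood-ratio form in Scott et al. (2013). Special cases of (c) appear in Elkan & Noto (2008) and Liu & Tao (2014). We do not treat the separate question of which other measures are immune (Menon et al., 2015, §5.3–5.4).

## 6. Conclusion

Mutual contamination rescales $P-Q$, and the centred corrupted class-probability is a multiple of its density. The first fact gives both immunity identities. The second, with two scalar inequalities, gives both regret bounds.

## A. Two helper inequalities

**Lemma 6.** *If $a,b\in\mathbb R$, $u,v\in[-1,1]$ and $bu=|b|$, then $a(v-u)\le2|a-b|$.*

*Proof.* Since $b(v-u)=bv-|b|\le0$, we have $a(v-u)\le(a-b)(v-u)\le2|a-b|$. □

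**Lemma 7.** *Let $\ell$ be strongly proper composite with link $\psi$ and modulus $\lambda$. If $a,b\in[0,1]$ and $v=\psi(b)\in\mathbb R$, then $L(a,v)-\underline L(a)\ge\frac\lambda2(a-b)^2$.*

*Proof.* Let $\theta\in(0,1)$ and $z=\theta a+(1-\theta)b$. As $L(\cdot,v)$ is affine and $\underline L$ is $\lambda$-strongly concave,

$$
\begin{aligned}
\theta L(a,v)+(1-\theta)\underline L(b)&=L(z,v)\ \ge\ \underline L(z)\\
&\ge\theta\underline L(a)+(1-\theta)\underline L(b)+\tfrac\lambda2\theta(1-\theta)(a-b)^2 .
\end{aligned}
$$

Cancel $(1-\theta)\underline L(b)$, divide by $\theta$, and let $\theta\to0$. □

## B. Proofs of the stated results

### B.1. The immunity theorem

*Proof of Proposition 2.* For the BER, write the indicators of $f=\pm1$ as $(1\pm f)/2$. For the AUC, $\omega_s$ is bilinear, and exchanging $x,x'$ shows that $\omega_s(A,A)=0$. Since $R-Q$ is a multiple of $P-Q$,

$$
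\omega_s(P,Q)=\omega_s(P-Q,Q)=\omega_s(P-Q,R). \qquad\square
$$

*Proof of Theorem 1(a).* The marginal $\bar M$ is a mixture of $\bar P,\bar Q$, and hence of $P,Q$. Apply Proposition 2 to $D$ and to $\bar D$, both with $R=\bar M$. As $\bar P-\bar Q=\kappa(P-Q)$, corruption multiplies $\mathrm{BER}-\frac12$ and $\mathrm{AUC}-\frac12$ by $\kappa$, which is the claim. □

*Proof of Corollary 3.* By Equation 1 and Bayes' rule,

$$
d(P-Q)=\frac1\kappa\Big(\frac{\bar\eta}{\bar\pi}-\frac{1-\bar\eta}{1-\bar\pi}\Big)d\bar M=\frac{\bar\eta-\bar\pi}{c}\,d\bar M .
$$

Substitute this into Proposition 2 with $R=\bar M$. For the AUC, average over the exchange of $\mathsf X$ and $\mathsf X'$ to get $\mathbb E[(\bar\eta(\mathsf X)-\bar\pi)\operatorname{sgn}\Delta s]=\frac12\mathbb E[\Delta\bar\eta\operatorname{sgn}\Delta s]$. □

*Proof of Theorem 1(b).* Let $e=\bar\eta-\hat\eta$, and take any classifier $f'$ and scorer $s'$. As $\psi$ is strictly increasing, Lemma 6 applies with $(b,u)=(\hat\eta-\bar\pi,f)$ and with $(b,u)=(\Delta\hat\eta,\operatorname{sgn}\Delta s)$. By Equation 2,

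$$
\begin{aligned}
4c\,\big(\mathrm{BER}^D(f)-\mathrm{BER}^D(f')\big)&=\mathbb E\big[(\bar\eta-\bar\pi)(f'-f)\big]\le2\,\mathbb E|e|,\\
4c\,\big(\mathrm{AUC}^D(s')-\mathrm{AUC}^D(s)\big)&=\mathbb E\big[\Delta\bar\eta\,(\operatorname{sgn}\Delta s'-\operatorname{sgn}\Delta s)\big]\le2\,\mathbb E|\Delta e| .
\end{aligned}
$$

Taking suprema over $f',s'$ gives Equation 3. Finally $\mathbb E|\Delta e|\le2\mathbb E|e|$, and $(\mathbb E|e|)^2\le\mathbb E[e^2]\le\varepsilon^2$ by Lemma 7 with $(a,b)=(\bar\eta,\hat\eta)$. □

This completes the proof of Theorem 1.

### B.2. Optimal constants

*Proof of Proposition 4.* Let $G$ be the quantile function of $e(\mathsf X)$, and let $U,U'$ be independent and uniform on $(0,1)$. Monotonicity of $G$ and Cauchy–Schwarz give

$$
\begin{aligned}
\mathbb E|\Delta e|&=\mathbb E\big[(G(U)-G(U'))\operatorname{sgn}(U-U')\big]\\
&=2\,\mathbb E\big[G(U)(2U-1)\big]\le2\sqrt{\mathbb E[e^2]/3}\le2\varepsilon/\sqrt3 .
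\end{aligned}
$$

Equation 3 now gives the bound.

For optimality, let $\psi$ be the logit and $\ell(y,v)=\frac\lambda2\big(\frac{1+y}2-\psi^{-1}(v)\big)^2$. Then $L(a,\psi(b))=\frac\lambda2\big(a(1-a)+(a-b)^2\big)$. So $\ell$ is strongly proper composite with modulus $\lambda$, and $\varepsilon^2=\mathbb E[e^2]$.

Given a mean-zero distribution $R$ on $[-1,1]$, and $\rho=\beta+\kappa\bar\pi$, define probability measures

$$
dP=\big(1+(1-\rho)x\big)\,dR,\qquad dQ=(1-\rho x)\,dR .
$$

Then $\bar M=R$, and $\bar\eta(x)=\bar\pi+cx$ by Corollary 3. For $\delta\in(0,1)$, take $\hat\eta(x)=\bar\pi-\delta cx\in(0,1)$ and $s=\psi\circ\hat\eta$. Thus $\varepsilon=(1+\delta)\,c\sqrt{\mathbb E[\mathsf X^2]}$. Use Equation 2 to compare with the competitor $x\mapsto x$.

- If $R$ is uniform on $\{\pm1\}$, the BER regret is at least $\frac12$, while $\varepsilon/(2c)=\frac{1+\delta}2$.
- If $R$ is uniform on $[-1,1]$, the AUC regret is at least $\frac12\mathbb E|\mathsf X-\mathsf X'|=\frac13$, while $\varepsilon/(\sqrt3c)=\frac{1+\delta}3$.

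Let $\delta\to0$. □

### B.3. Thresholds and noise rates

*Proof of Proposition 5.* Put $h=(\bar\eta-\bar\pi)/c$. With respect to $\bar M$, the measures $P,Q,M$ have densities

$$
p=1+(1-\rho)h,\qquad q=1-\rho h,\qquad m=\pi p+(1-\pi)q .
$$

Almost everywhere, $p,q\ge0$ and $\rho p+(1-\rho)q=1$, so $m>0$. Bayes' rule gives $m\eta=\pi p$. Hence, outside a single null set and for all $t\in[0,1]$,

$$
m(\eta-t)=(1-t)\pi p-t(1-\pi)q=\pi-t+w_th=\frac{w_t}{c}\big(\bar\eta-T(t)\big). \tag{4}
$$

(a) Taking $t=\eta(x)$ in Equation 4 gives $\bar\eta(x)=T(\eta(x))$. Since $w_t$ is affine in $t$, we have $T'(t)=c\,w_\pi/w_t^2>0$.

(b) By Equation 4, the clean misclassification error of a classifier $f$ is

$$
\frac12-\mathbb E\big[m(\eta-\tfrac12)f\big]=\frac12-\frac{w_{1/2}}c\,\mathbb E\big[(\bar\eta-T(\tfrac12))f\big].
$$

Apply Lemma 6 with $b=\hat\eta-T(\frac12)$, and use $\mathbb E|e|\le\varepsilon$.

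(c) As $T$ is continuous and increasing,

$$
\eta_{\min}=T(0)=\bar\pi-\frac c{1-\rho},\qquad \eta_{\max}=T(1)=\bar\pi+\frac c\rho .
$$

It follows that $\rho=(\bar\pi-\eta_{\min})/(\eta_{\max}-\eta_{\min})$. Using $1-\rho=\alpha+\kappa(1-\bar\pi)$ and $\rho=\beta+\kappa\bar\pi$, the same two equations give

$$
(1-\rho)\,\eta_{\min}=\bar\pi\alpha,\qquad \rho\,(1-\eta_{\max})=(1-\bar\pi)\beta .
$$

Substituting for $\rho$ yields both formulas. □
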